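# Semialgebraic Contours Break the Cube-Root Barrier for Smooth Densities

Claude

*Autonomous unpublished manuscript*

# Abstract

Transmetric density estimation uses assumptions on the level sets of a density to improve the convergence order of the mean integrated squared error. We study what such assumptions achieve when every level set is an unknown member of a given family, with parameters that may change freely from level to level. The density is defined on $[0,1]^m$, $m\ge2$, and lies in a Hölder ball of known radius and order $\beta>1$.

Among families of finite Vapnik–Chervonenkis (VC) dimension, the worst minimax order is exactly $\max\{2/3,\,2\beta/(2\beta+m)\}$. For VC families of convex sets, $m$ is replaced by $(m+1)/2$. The main result is that every semialgebraic family has an order strictly greater than $\max\{2/3,\,2\beta/(2\beta+m)\}$, and that no larger number is a lower bound for all such families. For $\beta\ge2$ and any VC family, the same estimator attains the univariate order, up to a logarithm, at each fixed $C^2$ density of the model whose critical points are nondegenerate.

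Keywords: density estimation, level sets, convergence order, VC classes, semialgebraic sets, Sard's theorem

# 1. Introduction

The mean integrated squared error of a density estimator $\hat f$, computed from independent observations $X_1,\dots,X_n$ in $Q=[0,1]^m$, is

$$\operatorname{MISE}(\hat f,f)=\mathbb E\int_Q(\hat f-f)^2 .$$

For densities of Hölder smoothness $\beta$, the best possible convergence order is $2\beta/(2\beta+m)$ (Stone, 1980; Yang and Barron, 1999). It tends to zero as $m$ grows.

Hovda (2014, 2016) proposed to avoid this loss by modeling the level sets. For a single transmetric whose level sets are known concentric generalized balls, Hovda (2016) derived the univariate order $4/5$, ignoring the bias in a region around the center. In practice the level sets have to be learned, and they need not share a center, an orientation or a shape. This leads to the following definition.

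**Definition 1.1.** The *contour sets* of $f$ are $\Gamma_t(f)=\{x\in Q: f(x)\ge t\}$, $t\in\mathbb R$. A *contour model* is a family $\mathcal C$ of closed subsets of $Q$ that contains $\emptyset$ and $Q$. The model is

1. *VC* if it has finite VC dimension $V$;
2. *convex* if all its members are convex;
3. *semialgebraic* if it consists of the fibers $\{x:(\theta,x)\in A\}$ of one semialgebraic set $A\subset\mathbb R^k\times Q$.

Semialgebraic models are VC (Laskowski, 1992). The closest earlier result is due to Polonik (1995), who obtained the $L^1$ rate $n^{-1/3}$, up to a logarithm, for contour sets in a VC class. This corresponds to the order $2/3$ and makes no use of smoothness. Baraud and Birgé (2016) treat related shape constraints.

Faster rates are known when the levels are tied together. Xu and Samworth (2021) obtain the order $4/5$ in squared Hellinger loss for log-concave densities whose contour sets are dilates of a known convex body, and they also consider estimating that body. Juditsky, Lepski and Tsybakov (2009) and Baraud and Birgé (2014) study compositions $g\circ u$, with separate assumptions on $g$ and $u$.

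Here we assume only that $f$ is smooth and that each contour set belongs to $\mathcal C$. One might expect the univariate order, since $f$ is then described by a curve in a finite-dimensional family. This is false. For some VC models, the two assumptions together give no better order than the stronger of them gives alone. For every semialgebraic model, on the other hand, they give a strictly better order than either of these benchmarks. In particular, Polonik's rate is improved by a power of $n$, for every $\beta>1$ and in every dimension $m\ge2$.

Section 2 defines the estimator, and section 3 contains the geometric results on semialgebraic models. Convergence orders are discussed in section 4. All proofs are in section 5, and section 6 concludes. Table 1 lists the main symbols.

Table 1. Main symbols

| Symbol | Explanation |
|---|---|
| $m\ge2$, $\beta>1$, $L>1$ | Dimension, smoothness and Hölder radius, fixed throughout |
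| $\mathcal H(\mathcal C)$, $\mathcal F(\mathcal C)$ | Smooth functions, and smooth densities, with contour sets in $\mathcal C$ |
| $N(f,h)$ | Contour number at resolution $h$ |
| $\operatorname{ord}(\mathcal C)$ | Minimax convergence order |
| $\rho(\alpha)$ | $\max\{2/3,\ 2\beta/(2\beta+\alpha)\}$ |
| $c$, $C$ | Positive constants that may change from line to line |

# 2. Definition of Contour Numbers and the Estimator

Let $\ell=\lceil\beta\rceil-1$. The norm $\|f\|_\beta$ is the maximum of the supremum norms of the partial derivatives of orders $0,\dots,\ell$ and of the $(\beta-\ell)$-Hölder constants of those of order $\ell$.

**Definition 2.1.** The class $\mathcal H(\mathcal C)$ consists of the functions on $Q$ with $\|f\|_\beta\le L$ and all contour sets in $\mathcal C$. The densities among them form $\mathcal F(\mathcal C)$. We put

$$\operatorname{MISE}_n(\mathcal C)=\inf_{\hat f}\sup_{f\in\mathcal F(\mathcal C)}\operatorname{MISE}(\hat f,f),\qquad \operatorname{ord}(\mathcal C)=\liminf_{n\to\infty}\frac{-\log\operatorname{MISE}_n(\mathcal C)}{\log n}.$$

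The upper bounds rest on counting how many contours are needed to determine $f$.

**Definition 2.2.** For $h\in\{1/2,1/4,\dots\}$, divide $Q$ into closed cubes of side $h$, called *cells*. The *contour number* $N(f,h)$ is the largest number of cells $R$ whose images $f(R)$ are pairwise more than $h^\beta$ apart.

Write $\epsilon=h^\beta$. A finite family of closed intervals, of which at most $N$ are pairwise disjoint, can be pierced by $N$ points. Apply this to the intervals $f(R)+[-\epsilon/2,\epsilon/2]$ and round the points. For each $f\in\mathcal F(\mathcal C)$ we can thus fix a set $T\subset\epsilon\mathbb Z\cap[-1,L+1]$ such that

$$|T|\le N(f,h),\quad\text{and every cell contains an }x\text{ with }\operatorname{dist}(f(x),T)\le\epsilon. \tag{1}$$

Choose $c_0>0$ so that every ball of radius $\epsilon/(mL)$ centered in $Q$ meets $Q$ in volume greater than $2c_0\epsilon^m$. Measure the distance between two sets by the volume of their symmetric difference. A VC model has a $\delta$-net of size at most $e(V+1)(2e/\delta)^V$ for this distance (Haussler, 1995). Fix such a net with $\delta=c_0\epsilon^m$.

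**Definition 2.3.** The *code* of $f$ at resolution $h$ consists of $T$ and, for each $t\in T$, the net elements nearest to $\Gamma_{t-2\epsilon}(f)$ and $\Gamma_{t+3\epsilon}(f)$. For each $h\ge1/n$ and each code that occurs, choose one $g\in\mathcal F(\mathcal C)$ with that code, and give this candidate the weight $w(g)=C_1V|T|\log n$. The *contour estimator* $\hat f$ is a candidate that minimizes

$$\|g\|_2^2-\frac2n\sum_{i=1}^n g(X_i)+\frac{10L\,w(g)}{n}.$$

Here $C_1$ is a sufficiently large constant depending on $m,\beta,L$. The selection rule is penalized least squares, as in Barron, Birgé and Massart (1999). No claim of computational efficiency is made.

**Theorem 2.1.** *For every VC model, every $n\ge2$ and every $f\in\mathcal F(\mathcal C)$,*

$$\operatorname{MISE}(\hat f,f)\le C\min_{h\ge1/n}\Big\{h^{2\beta}+\frac{V\,N(f,h)\log n}{n}\Big\},$$

*where $C$ depends only on $m,\beta,L$.*

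Consequently, for $\kappa>0$,

$$N(f,h)\le Ch^{-\kappa}\text{ for all }h\quad\Longrightarrow\quad\operatorname{MISE}(\hat f,f)\le C\Big(\frac{\log n}{n}\Big)^{2\beta/(2\beta+\kappa)}. \tag{2}$$

There are $h^{-m}$ cells, and there is room for only $Ch^{-\beta}$ separated images. Hence $\kappa=\min(m,\beta)$ is always admissible, and it gives the order $\rho(m)$.

# 3. Semialgebraic Contour Models

The generalized balls of Hovda (2016) have the form

$$\Big\{x\in Q:\ \sum_{i=1}^m\big|(\mathbf H^{-1/2}x-\mathbf c)_i\big|^{p_i}\le r\Big\}.$$

For fixed rational exponents, with $\mathbf H$, $\mathbf c$ and $r$ free, they form a semialgebraic model. So do polytopes with a bounded number of facets, sublevel sets of polynomials of bounded degree, and unions of boundedly many such sets. The last case allows several modes.

A member of $\mathcal H(\mathcal C)$ need not be a semialgebraic function, because its parameters may depend on the level in any way. What can be used is that its contour sets form a *chain*, that is, a family totally ordered by inclusion. The first two lemmas show that chains are short at suitable scales.

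**Lemma 3.1.** *Let $\Theta\subset\mathbb R^k$ be nonempty, compact and semialgebraic. Let $u_\theta(x)$ be continuous and semialgebraic on $\Theta\times Q$, and 1-Lipschitz in $x$. Call $s\in(0,1]$ admissible at $\theta$ if, for all $\theta',\theta''\in\Theta$ within distance $s$ of $\theta$,*

$$|u_{\theta'}-u_{\theta''}|\ge s\,\|u_{\theta'}-u_{\theta''}\|_\infty\quad\text{on some cube of side }s\text{ in }Q.$$

*Let $s(\theta)$ be the supremum of the admissible values, or $0$ if there are none. Then $s(\cdot)$ is continuous and semialgebraic, and its zero set is empty or has smaller dimension than $\Theta$.*

**Lemma 3.2.** *Let $\mathcal C$ be semialgebraic and $0<\delta<1$. There are constants $A,J\ge1$ such that the following holds for all sufficiently small $\xi>0$. Every chain of nonempty members of $\mathcal C$ is a union of at most $J$ subchains. Each subchain has its own radius $r\in[\xi^A,\xi]$ and splits into at most $r^{-1-\delta}$ groups of Hausdorff diameter at most $r$.*

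This gives a quantitative Sard theorem whose smoothness requirement does not depend on the dimension.

**Theorem 3.1.** *Let $\mathcal C$ be semialgebraic. There are $a,b,C,\tau_0>0$ such that, for all $f\in\mathcal H(\mathcal C)$ and $0<\tau\le\tau_0$, the set $\{f(x):|\nabla f(x)|\le\tau\}$ is covered by at most $C\tau^{-b}$ intervals of total length at most $C\tau^a$.*

Without an assumption on the contours, Sard's theorem fails below smoothness $m$ (Whitney, 1935), and Yomdin (1983) gives a bound of the above form for $\beta>m$. Sard theorems in tame geometry, such as that of Ioffe (2007), assume that the whole graph is tame.

Theorem 3.1 improves the bound $h^{-\beta}$ on the contour number. To improve the bound $h^{-m}$ we need a lemma on algebraic functions, related to the Bernstein inequalities of Roytwarf and Yomdin (1997).

**Definition 3.1.** A function $\psi:\mathbb R\to\mathbb R$ is *$D$-algebraic with singular set* $Z\subset\mathbb C$ if

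1. $|Z|\le D$ and $\psi$ is continuous on $\mathbb R\setminus Z$;
2. $P(y,\psi(y))=0$ for a polynomial $P(y,w)$ of degree at most $D$ whose leading coefficient and discriminant with respect to $w$ have no zeros outside $Z$.

**Lemma 3.3.** *Let $g$ be an integrable difference of two $D$-algebraic functions whose singular sets avoid the complex annulus $a<|y-v|<T$, where $v\in\mathbb R$ and $T\ge16a>0$. Put $I=\int_{\mathbb R}|g|$ and $\mu=\sup\{|g(y)|:y\in\mathbb R,\ 2a\le|y-v|\le3a\}$. Then $\mu\le CI/a$, and for real $y$ with $r=|y-v|\in[4a,T/4]$,*

$$|g(y)|\le C\,\frac ar\,\mu+C\,\frac Ir\Big(\frac rT\Big)^{1/D!}.$$

*The constant $C$ depends only on $D$.*

**Theorem 3.2.** *For every semialgebraic model there are $\eta\in(0,1)$ and $C$ such that*

$$N(f,h)\le C\,h^{-\min(m,\beta)+\eta}\qquad\text{for all }f\in\mathcal H(\mathcal C)\text{ and all }h.$$

# 4. Discussion of Convergence Orders

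## 4.1 VC Models

**Theorem 4.1.** *Put $\alpha=m$ for general models and $\alpha=(m+1)/2$ for convex models. In both cases:*

*(a) Every VC model satisfies $\operatorname{MISE}_n(\mathcal C)\le C(\log n/n)^{\rho(\alpha)}$.*

*(b) There is a model of VC dimension at most 3 such that $\operatorname{MISE}_n(\mathcal C)\ge n^{-\rho(\alpha)}e^{-C\sqrt{\log n}}$ for large $n$. Its order is exactly $\rho(\alpha)$.*

Thus $m$ derivatives are not enough to improve Polonik's order over all VC models. The models in (b) are unions of only three chains. Their construction adapts the nested cubes of Whitney (1935), so that many small regions of space receive disjoint ranges of levels.

## 4.2 Semialgebraic Models

The following is the main result.

**Theorem 4.2.** *(a) For every semialgebraic model there is $\zeta>0$ such that the contour estimator satisfies*

$$\sup_{f\in\mathcal F(\mathcal C)}\operatorname{MISE}(\hat f,f)\le C\,n^{-\max\{2/3,\ 2\beta/(2\beta+m)\}-\zeta}.$$

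*(b) For every $\zeta>0$ there is a semialgebraic model of order less than $\rho(m)+\zeta$, and a convex semialgebraic model of order less than $\rho((m+1)/2)+\zeta$.*

By theorem 4.1(b), no argument that uses only the VC dimension can prove (a). Part (b) shows that, in every dimension $m\ge2$, the univariate order fails for some convex semialgebraic model. For the smoothness $\beta=2$ used by Hovda (2016) and $m\ge3$, the orders of such models come arbitrarily close to $2/3$ but never reach it. Table 2 collects the results.

Table 2. Worst convergence orders

| Contour models | Infimum of the orders | Infimum attained? |
|---|---|---|
| VC | $\rho(m)$ | Yes |
| Convex and VC | $\rho((m+1)/2)$ | Yes |
| Semialgebraic | $\rho(m)$ | No |
| Convex and semialgebraic | $\rho((m+1)/2)$ | No if $\beta\le(m+1)/2$; otherwise not settled here |

## 4.3 Densities with Nondegenerate Critical Points

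The univariate order is recovered at regular densities, without any change to the estimator.

**Theorem 4.3.** *Let $\beta\ge2$ and let $\mathcal C$ be VC. If $f\in\mathcal F(\mathcal C)$ is $C^2$ and has a nonsingular Hessian at each critical point in $Q$, then*

$$\operatorname{MISE}(\hat f,f)\le C_f\,(\log n/n)^{2\beta/(2\beta+1)},$$

*where the constant $C_f$ depends on $f$.*

For $\beta=2$ this is the order $4/5$ of Hovda (2016), now with all contours unknown and no region ignored.

# 5. Proofs

Auxiliary letters are local to each proof. Taylor's formula and the equivalence of norms on polynomials of degree $\ell$ show that, for $\|u\|_\beta\le2L$ and any cube $R\subset Q$ of side $r$,

$$r\sup_R|\nabla u|\le C_0\big(|u(R)|+r^\beta\big), \tag{3}$$

where $|u(R)|$ is the length of the interval $u(R)$.

We use quantifier elimination, cell decomposition, generic smoothness, semialgebraic choice and uniform finiteness in families (Bochnak, Coste and Roy, 1998; van den Dries, 1998). We also use three published results.

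* **Łojasiewicz's inequality** (Bochnak et al., 1998). If $F,G\ge0$ are continuous and semialgebraic on a compact semialgebraic set, and $G=0$ implies $F=0$, then $F^B\le CG$ for some $B\ge1$ and $C$.
* **Hausdorff limits** (Lion and Speissegger, 2004). A semialgebraic family of nonempty compact subsets of $Q$ is contained in a semialgebraic family of compact sets that has a compact parameter set and depends continuously on the parameter in the Hausdorff distance.
* **Cartwright's theorem** (Cartwright, 1935). Consider holomorphic functions on a disc that take each value at most $p$ times. If they are uniformly bounded on a smaller concentric disc, they are uniformly bounded on every compact subset.

### Proof of Theorem 2.1

Suppose that $f$ and $g$ have the same code at resolution $h$. In any cell, take $x$ and $t\in T$ with $|f(x)-t|\le\epsilon$. Let $B$ be the part of $Q$ within distance $\epsilon/(mL)$ of $x$. On $B$, each function differs from its value at $x$ by at most $\epsilon$. So $B$ lies in $\Gamma_{t-2\epsilon}(f)$ and misses $\Gamma_{t+3\epsilon}(f)$.

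The corresponding contour sets of $g$ differ from these by volume at most $2c_0\epsilon^m<|B|$. Hence $B$ contains a point where $g\ge t-2\epsilon$ and a point where $g<t+3\epsilon$. It follows that $u=f-g$ satisfies $|u(x)|\le5\epsilon$.

Put $M=4\sqrt m\,C_0$. If $Mh\le1$, then (3) on cubes of side $Mh$ gives

$$\|u\|_\infty\le5\epsilon+\sqrt m\,h\|\nabla u\|_\infty\le C\epsilon+\tfrac12\|u\|_\infty .$$

Thus $\|f-g\|_\infty\le Ch^\beta$. This bound is trivial if $Mh>1$.

For $h\ge1/n$ there are at most $n^{CVN}$ codes with $|T|=N$. So $\sum_g e^{-w(g)}\le1$ when $C_1$ is large. Fix a candidate $g_0$ and put $\nu_n(u)=n^{-1}\sum_iu(X_i)-\int uf$. All densities involved are bounded by $L$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-z}$ every candidate satisfies

$$2\nu_n(g-g_0)\le\tfrac14\|g-g_0\|_2^2+10L\,(w(g)+z)/n .$$

On this event, comparing the criterion at $\hat f$ and at $g_0$ gives

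$$\|\hat f-f\|_2^2\le3\|g_0-f\|_2^2+20L\,(w(g_0)+z)/n .$$

Integrate this tail bound, take for $g_0$ the candidate with the code of $f$, and use (1). ∎

### Proof of Lemma 3.1

The function $s(\cdot)$ is semialgebraic by quantifier elimination. If $s$ is admissible at $\theta$, then every positive number up to $s-|\theta-\theta_1|$ is admissible at $\theta_1$. So $s(\cdot)$ is 1-Lipschitz.

Suppose that its zero set has dimension $d=\dim\Theta$. By cell decomposition, it contains a nonempty relatively open subset of $\Theta$ that is semialgebraically homeomorphic to an open box $U\subset\mathbb R^d$. Whether $s(\theta)>0$ does not depend on the local parametrization, so we may work on $U$. Since $s(\cdot)$ is positive at isolated points, $d\ge1$. Let $W$ be an open dense semialgebraic subset of $U\times\operatorname{int}Q$ on which $u$ is $C^1$.

*Step 1: $u$ is Lipschitz over a smaller box.* Put

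$$K_i(\theta)=\sup\{|\partial_{\theta_i}u_\theta(x)|:(\theta,x)\in W\},\qquad\sup\emptyset=0 .$$

Suppose that $K_i=\infty$ on a segment $I$ parallel to the $i$th axis. For $\theta\in I$ and $z>0$, choose $x_z(\theta)$, semialgebraically in $(z,\theta)$, such that $(\theta,x_z(\theta))\in W$ and $|\partial_{\theta_i}u|\ge z$ at this point. By the chain rule, at all but finitely many points of $I$,

$$z\le\Big|\frac{d}{d\theta_i}u_\theta(x_z(\theta))\Big|+\Big|\frac{d}{d\theta_i}x_z(\theta)\Big| .$$

The function $u_\theta(x_z(\theta))$ and the coordinates of $x_z(\theta)$ are bounded and have boundedly many intervals of monotonicity, uniformly in $z$. Integration over $I$ gives $z|I|\le C$ for all $z$, which is impossible.

Hence the semialgebraic sets $\{K_i=\infty\}$ are nowhere dense. After shrinking $U$, all $K_i$ are continuous and bounded. Almost every segment in $U\times Q$ lies in $W$ except for finitely many points, so $u$ is Lipschitz on $U\times Q$.

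*Step 2: finitely many values serve as coordinates.* Choose $\theta_0\in U$ and $x_1,\dots,x_j$ such that $(\theta_0,x_i)\in W$ and the vectors $\nabla_\theta u_{\theta_0}(x_i)$ are linearly independent. Take $j$ maximal among all such choices. Near $\theta_0$ there are $C^1$ coordinates $(\lambda,\mu)$, ranging over a box, with $\lambda_i=u_\theta(x_i)$.

By maximality, $\partial_\mu u=0$ on $W$ over this box. Since $u$ is Lipschitz, it does not depend on $\mu$. If $j=0$, then $u$ does not depend on $\theta$, and $s(\theta_0)>0$.

Otherwise, shrink the box and choose a cube $Q_i$ around each $x_i$ on which $\nabla_\lambda u$ is within $\ell^1$-distance $1/2$ of the $i$th unit vector. Given $\lambda',\lambda''$, take $i$ maximizing $|\lambda_i'-\lambda_i''|$. On $Q_i$,

$$|u_{\lambda'}-u_{\lambda''}|\ge\tfrac12|\lambda'-\lambda''|_\infty\ge c\,\|u_{\lambda'}-u_{\lambda''}\|_\infty,$$

where the last inequality is step 1. Again $s(\theta_0)>0$, a contradiction. ∎

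### Proof of Lemma 3.2

Embed the nonempty members of $\mathcal C$ in a Hausdorff continuous semialgebraic family $(\Gamma_\theta)$ with compact parameter set $\Theta^*\subset\mathbb R^k$. Put $u_\theta(x)=\operatorname{dist}(x,\Gamma_\theta)$. We identify a set with its distance function on $Q$. Chains then become pointwise ordered families, and the Hausdorff distance becomes the uniform distance.

We prove the following by induction on $\dim\Theta$. For each nonempty compact semialgebraic $\Theta\subset\Theta^*$ there is an $A$ such that, for small $\xi$, the conclusion holds with $J=\dim\Theta+1$ for all chains whose members are within $\xi^A$ of $\{u_\theta:\theta\in\Theta\}$. The case $\Theta=\Theta^*$ is the lemma.

Apply lemma 3.1 to $\Theta$, and let $\Theta_1$ be the zero set of $s(\cdot)$. For each member $\phi$ of the chain, fix $\theta(\phi)\in\Theta$ with $\|\phi-u_{\theta(\phi)}\|_\infty\le\xi^A$.

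Suppose first that $\Theta_1\ne\emptyset$. Let $A_1$ be its exponent from the induction hypothesis, and require $A\ge A_1+1$. That hypothesis handles the members within $\xi^{A_1}$ of $\{u_\theta:\theta\in\Theta_1\}$, using at most $\dim\Theta$ subchains. The remaining members satisfy

$$\min_{\theta_1\in\Theta_1}\|u_{\theta(\phi)}-u_{\theta_1}\|_\infty\ge\xi^{A_1}/2 .$$

Łojasiewicz's inequality then gives $s(\theta(\phi))>\sigma:=\xi^B$ for small $\xi$, where $B\ge1$ does not depend on $A$. If $\Theta_1=\emptyset$, which includes the case $\dim\Theta=0$, this bound holds for all members with $B=1$.

Split the remaining members into at most $C\sigma^{-k}$ classes, so that the parameters in each class have diameter at most $\sigma$. Let $\phi\le\phi'$ be in the same class. Admissibility of $\sigma$ gives

$$\sigma^{m+1}\|u_{\theta(\phi)}-u_{\theta(\phi')}\|_\infty\le\|u_{\theta(\phi)}-u_{\theta(\phi')}\|_1 ,$$

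and therefore

$$\|\phi'-\phi\|_\infty\le\sigma^{-m-1}\Big(\int_Q\phi'-\int_Q\phi+4\xi^A\Big).$$

Put $r=\sigma^{(k+m+2)/\delta}$, and choose $A$ so large that $8\xi^A\le r\sigma^{m+1}$ for small $\xi$. Then $r\in[\xi^A,\xi]$. Split each class according to the value of $\int_Q\phi\in[0,\sqrt m]$, using intervals of length $r\sigma^{m+1}/2$. The resulting groups have diameter at most $r$, and their number is at most

$$C\sigma^{-k-m-1}r^{-1}=C\sigma\, r^{-1-\delta}\le r^{-1-\delta}.$$

So the remaining members form one further subchain of the required kind. ∎

### Proof of Theorem 3.1

Put $\gamma=\min(\beta,2)$ and $\delta=(\gamma-1)/2$. Take $A,J$ from lemma 3.2, and define $\xi$ by $\tau=\xi^{A(\gamma-1)}$. Apply the lemma to the sets $\Gamma_t(f)$, where $t$ runs through the values to be covered.

Let $t<t'$ belong to one group of radius $r$, and take $x$ with $f(x)=t$ and $|\nabla f(x)|\le\tau$. Some $y\in\Gamma_{t'}(f)$ has $|y-x|\le r$. Since $\tau\le r^{\gamma-1}$,

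$$t'-t\le f(y)-f(x)\le\tau r+Cr^\gamma\le Cr^\gamma .$$

The levels of each subchain are therefore covered by at most $r^{-1-\delta}\le\xi^{-2A}$ intervals. Their total length is at most $Cr^{\gamma-1-\delta}\le C\xi^\delta$. Summing over the subchains completes the proof. ∎

### Proof of Lemma 3.3

By translation and reflection, it suffices to take $v=0$ and $y>0$. Put $d=D!$. Over the annulus, the roots of each of the two polynomials form an unramified covering with at most $D$ sheets. So $G(w)=g(w^d)$ extends from the positive axis to a holomorphic function on $a<|w|^d<T$.

Taking a resultant shows that $G$ satisfies an irreducible polynomial equation of degree bounded in terms of $D$. Hence $G$ is constant or takes each value at most $p=p(D)$ times. We claim that

$$\max_{t\le|w|^d\le3t/2}|G(w)|\le\frac Ct\int_t^{3t/2}|g|\qquad(2a\le t\le T/2). \tag{4}$$

This is clear for constants. Otherwise, rescale to $t=1$. If (4) failed, there would be holomorphic functions on $1/2<|w|^d<2$, taking each value at most $p$ times, whose maxima in (4) equal 1 and whose integrals tend to 0.

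Apply Cartwright's theorem on discs centered in $1<|w|^d<3/2$. It shows that these functions are uniformly bounded on a neighborhood of the closure of that annulus. By Montel's theorem, a subsequence converges to a holomorphic function that has maximum 1 and vanishes on an interval. This is impossible, so (4) holds.

Taking $t=2a$ gives $\mu\le CI/a$. Next write $G(w)=\sum_jc_jw^j$. Cauchy's estimate and (4), at $t=2a$ and at $t=T/2$, give

$$|c_j|(2a)^{j/d}\le C\mu,\qquad |c_j|(T/2)^{j/d}\le CI/T .$$

Therefore

$$|g(r)|\le C\mu\sum_{j\le-d}\Big(\frac r{2a}\Big)^{j/d}+\frac{CI}T\sum_{j\ge1-d}\Big(\frac{2r}T\Big)^{j/d}.$$

Summing the two geometric series proves the lemma. ∎

### Proof of Theorem 3.2

It suffices to treat small $h$ and to prove the two bounds $Ch^{-\beta+\eta}$ and $Ch^{-m+\eta}$ separately.

**The bound $Ch^{-\beta+\eta}$.** Take $a,b$ from theorem 3.1, and put $\tau=h^\kappa$ with $0<\kappa<\min(\beta-1,\beta/b)$. Consider cells whose images are pairwise more than $h^\beta$ apart. At most $C/(\tau h)$ of them have $|f(R)|\ge\tau h/(2C_0)$. On the others, (3) gives $|\nabla f|\le\tau/2+C_0h^{\beta-1}\le\tau$. By theorem 3.1,

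$$N(f,h)\le C\big(h^{-1-\kappa}+h^{a\kappa-\beta}+h^{-b\kappa}\big),$$

and all three exponents exceed $-\beta$.

**The bound $Ch^{-m+\eta}$.** Group the cells by their last $m-2$ coordinates, and restrict $f$ to the plane through the centers of each group. Planar sections of members of $\mathcal C$ form a semialgebraic model, and there are $h^{2-m}$ groups. So we may assume $m=2$.

Put $H=1/h$ and rescale $Q$ to $[0,H]^2$, so that the cells are unit squares. Suppose that $N(f,h)\ge H^{2-\eta}$, with $\eta$ fixed in step 2. We derive a contradiction for all $H$ above a threshold that does not depend on $f$.

*Step 1: nearby cells have nearby ranks.* The numbers $|f(R)|+h^\beta$ fall into at most $C\log H$ dyadic ranges. So there are $N\ge cH^{2-\eta}/\log H$ cells with separated images that satisfy $\Delta\le|f(R)|+h^\beta<2\Delta$ for a common $\Delta\ge h^\beta$. Label them $R_1,\dots,R_N$ by decreasing values of $f$, and let $x_i$ be their centers.

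The Taylor polynomial of $f-f(x_i)$ of degree $\ell$ at $x_i$ has remainder at most $Ch^\beta|x-x_i|^\beta$. It is thus bounded by $C\Delta$ on $R_i$, and so are its coefficients. Hence $|f(x_j)-f(x_i)|\le C\Delta|x_j-x_i|^\beta$. The intervals $f(R_i)+[-h^\beta/2,h^\beta/2]$ are disjoint and have length at least $\Delta$, so

$$|i-j|\le C_2\,r^\beta\quad\text{whenever }R_i\text{ and }R_j\text{ lie in a common square of side }r. \tag{5}$$

*Step 2: reduction to one variable.* For $y\in\mathbb R$, let $\psi_i(y)$ be the length of the vertical section of $\{f\ge\min_{R_i}f\}$ at abscissa $y$. Let $y_i$ be the abscissa of $x_i$. Then

$$0\le\psi_1\le\dots\le\psi_N,\qquad\int\psi_N\le H^2,\qquad\psi_i(y_i)-\psi_{i-1}(y_i)\ge1\quad(i\ge2). \tag{6}$$

The sections consist of boundedly many intervals, so the $\psi_i$ are semialgebraic of bounded complexity. Each graph thus lies in the zero set of a square-free polynomial of bounded degree. It follows that $\psi_i$ is $D$-algebraic, with some singular set $Z_i$ and with $D$ depending only on $\mathcal C$. Now fix

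$$B=\lceil14+4\beta\rceil,\qquad p=\lceil B\beta\rceil+3,\qquad M=4+p\,D!,\qquad\eta=\frac1{2BM^D}.$$

*Step 3: a common range of scales without singularities.* Let $E$ be the largest power of 2 not exceeding $H^{2\eta}$. For large $H$ we have $N\ge4(D+1)H^2/E$. Each $Z_i$ misses at least one of the annuli

$$E^{M^j}<|y-y_i|<E^{M^{j+1}},\qquad j=0,\dots,D .$$

Hence there is a common value $a=E^{M^j}$ such that at least $4H^2/a$ indices $i$ have no singular point in $a<|y-y_i|<a^M$. Note that $a$ is a power of 2, that $a^B\le H$, and that $a\to\infty$ as $H\to\infty$.

Put $K=\lceil C_2a^{B\beta}\rceil$, and set $\psi_i=\psi_1$ for $i<1$ and $\psi_i=\psi_N$ for $i>N$. Telescoping gives $\sum_{i=1}^N\int(\psi_{i+K}-\psi_{i-K})\le2KH^2$. Discard the at most $H^2/a$ indices whose integral exceeds $2Ka$. At least $3H^2/a$ of the indices found above remain, and we call them and their cells *good*. For large $H$, each good index satisfies

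$$\int(\psi_{i+K}-\psi_{i-K})\le2Ka\le a^{p-1}. \tag{7}$$

*Step 4: two columns are visited alternately.* Tile $[0,H]^2$ by large squares of side $a^B$, and tile these by small squares of side $a^4$. Call a small square *dense* if it contains more than $a^7$ good cells. The other small squares contain at most $H^2/a$ good cells in total. So there are at least $H^2/a^9$ dense squares, and some large square contains at least $a^{2B-9}$ of them.

A dense square has good cells in more than $a^3$ columns. It therefore has two good cells whose abscissas $y<y'$ satisfy $a^3\le y'-y\le a^4$. The large square admits at most $a^{B+4}$ such pairs $(y,y')$. Hence one pair is shared by at least $a^{B-13}$ dense squares.

In each of these squares, the two indices span an interval of length at most $C_2a^{4\beta}$, by (5). All endpoints are distinct, so at least $ca^{B-13-4\beta}\ge2p+1$ of these intervals are pairwise disjoint. Choosing one endpoint from each of $2p+1$ disjoint intervals, we obtain good indices

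$$i_{-p}<\dots<i_0<\dots<i_p$$

whose abscissas $v_k=y_{i_k}$ equal $y$ for even $k$ and $y'$ for odd $k$. All these cells lie in one large square, so (5) gives $|i_{\pm p}-i_0|\le K$.

*Step 5: each alternation forces growth.* For $1\le k\le p$ put

$$g_k=\psi_{i_k}-\psi_{i_{-k}},\qquad\mu_k=\sup\{g_k(t):2a\le|t-v_k|\le3a\},$$

and put $\mu_0=1$. By (6) and (7), $0\le g_1\le\dots\le g_p$ and $\int g_p\le a^{p-1}$. Since $v_{-k}=v_k$, lemma 3.3 applies to $g_k$ with center $v_k$ and $T=a^M$. By the choice of $M$, for large $H$,

$$g_k(t)\le Ca^{-2}\mu_k+\tfrac12\qquad\text{if }a^3/2\le|t-v_k|\le2a^4 .$$

For $k=1$, this range contains $v_0$, where $g_1\ge1$ by (6). For $k\ge2$, it contains all points in the definition of $\mu_{k-1}$, and $g_k\ge g_{k-1}$. In both cases

$$\mu_{k-1}\le Ca^{-2}\mu_k+\tfrac12 .$$

For large $a$, induction gives $\mu_k\ge a^k$. But lemma 3.3 also gives $\mu_p\le Ca^{p-2}$, which is a contradiction. ∎

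### Proof of Theorem 4.1(a)

The general case follows from (2) with $\kappa=\min(m,\beta)$. For convex models it remains to prove $N(f,h)\le Ch^{-(m+1)/2}$. We use parallel bodies, a familiar device in entropy bounds for convex sets (compare Dudley, 1974).

Order cells with separated images as $R_1,\dots,R_N$, by increasing values of $f$, and put $K_i=\{f\ge\min_{R_i}f\}$. These sets decrease. The center $x_i$ of $R_i$ lies in $K_i$, at distance at least $h/2$ from $K_{i+1}$. By convexity, some unit vector $e$ satisfies $\langle x_i-y,e\rangle\ge h/2$ for all $y\in K_{i+1}$.

Let $\mathbb B$ be the unit ball. The cap $\{x_i+b:b\in\mathbb B,\ \langle b,e\rangle>1-h/2\}$ lies in $(K_i+\mathbb B)\setminus(K_{i+1}+\mathbb B)$ and has volume at least $ch^{(m+1)/2}$. These $N-1$ caps are disjoint subsets of $Q+\mathbb B$, which proves the bound. ∎

### Proof of Theorem 4.2(a)

Combine theorem 3.2 with (2). The exponent $2\beta/(2\beta+\min(m,\beta)-\eta)$ strictly exceeds $\rho(m)$, so the logarithm can be absorbed. ∎

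### Proof of Theorems 4.1(b) and 4.2(b)

Write $d=m-1$ and $x=(y,z)\in\mathbb R^d\times\mathbb R$. Take $s=1$ in the general case and $s=2$ in the convex case, so that $\alpha=1+d/s$. The construction has two large integer parameters $K$ and $r$. No constant depends on them.

*Step 1: a building block.* Fix a nondecreasing, piecewise polynomial function $S\in C^{\ell+1}(\mathbb R)$ with $S=0$ on $(-\infty,0]$, $S=1$ on $[1,\infty)$ and $S(u)=u$ on $[1/4,3/4]$. Put

$$\kappa=\frac1{2\|S'\|_\infty},\qquad b(u)=S(2u+\tfrac12)-S(2u-\tfrac32).$$

List the $P=(K-2)^d$ functions $\prod_{l=1}^db(Ky_l-j_l)$, $1\le j_l\le K-2$, in lexicographic order as $B_0,\dots,B_{P-1}$. They are nonnegative, are supported in $(0,1)^d$, and have sum at most 1. Each $B_j$ equals 1 on a cube $Y_j$ of side $w=1/(2K)$. With $M=2K^s$, define

$$\psi(y,t)=\frac\kappa M\sum_{i=0}^{M-1}\sum_{j=0}^{P-1}B_j(y)\big[S(MPt-iP-j)-S(Mt-i)\big].$$

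The terms with index $i$ vanish unless $i<Mt<i+1$. So $\psi$ vanishes outside $(0,1)^m$, and $\partial_t\psi\ge-1/2$. Write the inverse of $t\mapsto t+\psi(y,t)$ as $z\mapsto z+g(y,z)$. Then $g$ vanishes outside $(0,1)^m$, and its derivatives up to order $\ell+1$ are bounded by $K^C$.

A *letter* is a pair $e=(i,j)$ with $0\le i<M$ and $P/4\le j\le3P/4-1$. The number of letters is comparable to $K^{s\alpha}$. Let $I_e$ be the interval on which $MPt-iP-j\in[1/4,3/4]$. These intervals are disjoint and have length $\lambda=1/(2MP)$, which is comparable to $K^{-s\alpha}$.

On $Y_j\times I_e$, the function $t+\psi$ is independent of $y$ and affine in $t$, with slope $\Lambda=1+\kappa(P-1)$. So $(y,t)\mapsto(y,t+\psi)$ maps $Y_j\times I_e$ onto a box $R_e$ of height

$$v=\Lambda\lambda\in\Big[\frac{\kappa}{2M},\frac1{2M}\Big].$$

In particular $v\le w^s$. The boxes $R_e$ are disjoint and have total volume at most $1/2$. On each of them $\partial_zg=1/\Lambda-1\le-1/2$, so $K^{-C}\le\|g\|_2\le1$.

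*Step 2: iteration.* Repeat the pattern of boxes inside each box, and the pattern of intervals inside each interval. A word $e$ of length $|e|=k$ then has a box and an interval

$$R_e=(y_e+[0,w^k]^d)\times[z_e,z_e+v^k],\qquad I_e=[t_e,t_e+\lambda^k].$$

The empty word has $Q$ and $[0,1]$. Choose $\omega_e\in\{0,1\}$ freely for $|e|=r$, and put $\omega_e=1$ for $|e|<r$. Define

$$F_\omega(y,z)=z+\sum_{|e|\le r}\omega_e\lambda^{|e|}\,g\Big(\frac{y-y_e}{w^{|e|}},\frac{z-z_e}{v^{|e|}}\Big),$$

$$\Phi_\omega(y,t)=t+\sum_{|e|\le r}\omega_ev^{|e|}\,\psi\Big(\frac{y-y_e}{w^{|e|}},\frac{t-t_e}{\lambda^{|e|}}\Big).$$

These functions are increasing and mutually inverse in the last variable. To see this by induction, note that on a box $R_e$ with $|e|=k$, the sum for $F_\omega$ truncated to shorter words is the affine bijection of $[z_e,z_e+v^k]$ onto $I_e$. Adding the terms with index $e$ replaces this bijection and its inverse by rescaled copies of $z+g$ and $t+\psi$.

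For a fixed $t$, only words with $t\in I_e$ contribute to $\Phi_\omega$. There is at most one such word of each length.

Put $\sigma=2^{-r}$ and $q(y)=|y|^2/(2d)$, and define on $Q$

$$U_\omega(y,z)=\sigma+\sigma F_\omega\Big(y,\frac{z-q(y)-\sigma}{\sigma}\Big).$$

Its contour sets are

$$\Gamma_t(U_\omega)=\{(y,z)\in Q:\ z\ge q(y)+\sigma+\sigma\Phi_\omega(y,t/\sigma-1)\}. \tag{8}$$

If $s=2$, the Hessian of $\psi$ in $y$ is bounded by $CK^2/M\le C$, and $v\le w^2$. So the Hessian of $\sigma\Phi_\omega$ in $y$ is bounded by $C(r+1)2^{-r}$. For large $r$ it is dominated by the Hessian of $q$, and all sets (8) are convex.

*Step 3: the risk bound.* Put $h=K^{-sr}$, $W=2^rK$ and $\gamma=\max(\alpha,\beta)$. Write $A\approx A'$ if $W^{-C}\le A/A'\le W^C$.

The terms of $F_\omega$ with $|e|=k$ have disjoint supports. For $j\le\ell+1$, the derivatives of order $j$ of their sum are bounded by $K^C\lambda^kv^{-kj}$. The Hölder norm of this sum is therefore at most $K^C\lambda^kv^{-k\beta}\le W^CK^{sk(\beta-\alpha)}$. It follows that $\|U_\omega\|_\beta\le W^Ch^{\alpha-\gamma}$. For a large constant $C_3$, the functions

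$$f_\omega=1+a\Big(U_\omega-\int_QU_\omega\Big),\qquad a=W^{-C_3}h^{\gamma-\alpha},$$

are thus densities with $f_\omega\ge1/2$ and $\|f_\omega\|_\beta\le L$. Their contour sets are the sets (8).

There are $N\approx h^{-\alpha}$ free bits. Changing one bit changes $aU_\omega$ by a function whose squared $L^2$ norm is

$$\delta^2=a^2\sigma^3\lambda^{2r}w^{dr}v^r\|g\|_2^2\approx h^{2\gamma+\alpha}.$$

These $N$ functions have disjoint supports of total volume at most $1/2$. By the Cauchy–Schwarz inequality, subtracting the mean at most halves the squared norm of any combination of them. With $d_H$ the Hamming distance,

$$\tfrac12\delta^2d_H(\omega,\omega')\le\|f_\omega-f_{\omega'}\|_2^2\le\delta^2d_H(\omega,\omega').$$

For neighboring $\omega$ and $\omega'$, the Kullback–Leibler divergence between the laws of the sample is at most $2n\delta^2$. If this is at most 1, Assouad's lemma (Tsybakov, 2009, theorem 2.12) states that every estimator $\hat\omega$ has $\max_\omega\mathbb E\,d_H(\hat\omega,\omega)\ge cN$. Replacing a density estimator by the nearest $f_\omega$ at most doubles its $L^2$ error, so its maximal risk is at least $cN\delta^2$. Thus every model containing the sets (8) satisfies

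$$\operatorname{MISE}_n(\mathcal C)\ge W^{-C}h^{2\gamma}\qquad\text{whenever}\quad n\le W^{-C}h^{-(2\gamma+\alpha)}. \tag{9}$$

Note that $2\gamma/(2\gamma+\alpha)=\rho(\alpha)$.

*Step 4: a model of VC dimension at most 3.* Take $K=2^r$, and let $\mathcal C$ consist of the sets (8) for all large $r$, all $\omega$ and all $t$. If $t\notin(2^{-r},2^{1-r})$, the set (8) is $\{z\ge q(y)+t\}$. These sets form a first chain.

If $t\in(2^{-r},2^{1-r})$, the set (8) depends on at most one bit. It therefore equals the set for $\omega\equiv0$ or the set for $\omega\equiv1$. It also lies between the members of the first chain with $t=2^{-r}$ and $t=2^{1-r}$. So the sets with $\omega\equiv0$, taken over all $r$, form a second chain, and those with $\omega\equiv1$ form a third.

A chain picks out at most one of the six two-point subsets of a four-point set. Hence $V\le3$.

Here $h=2^{-sr^2}$ and $W=4^r$. Given a large $n$, take the least $r$ allowed in (9). Then $r\le C\sqrt{\log n}$ and $h^{-(2\gamma+\alpha)}\le ne^{Cr}$. This proves theorem 4.1(b).

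*Step 5: semialgebraic models.* Now fix $r$ and let $K$ vary. For each $t$, the function $\psi(\cdot,t)$ is a linear combination of $\sum_{j'<j}B_{j'}$, $B_j$ and $\sum_{j'<P}B_{j'}$, for some $j$. A lexicographic initial segment is a disjoint union of at most $d$ products of integer intervals. Over such a product, the sum telescopes to a product of $d$ differences of two values of $S$.

The boundary function in (8) is therefore a polynomial of bounded degree in $y$ and in boundedly many terms $S(c'y_l+c'')$. The bounds depend on $r$ and $m$, but not on $K$, $t$ or $\omega$. Treating all real coefficients as parameters gives one semialgebraic model that contains the sets (8) for every $K$. If $s=2$, keep only its convex members. This subfamily is semialgebraic, because convexity is a first-order condition.

Since $W=2^rh^{-1/(sr)}$, letting $K\to\infty$ in (9) gives

$$\operatorname{ord}(\mathcal C)\le\frac{2\gamma+C/r}{2\gamma+\alpha-C/r}.$$

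Taking $r$ large proves theorem 4.2(b). ∎

### Proof of Theorem 4.3

Constants may now depend on $f$. The set $Z$ of critical points is finite. Put $w(t)=\operatorname{dist}(t,f(Z))^{1/2}$, where distances to the empty set are read as 1. Nondegeneracy and compactness give

$$|\nabla f(x)|\ge c\operatorname{dist}(x,Z)\ge c'\,w(f(x)).$$

Let $C_4$ be large. All but boundedly many cells are at distance at least $C_4h$ from $Z$. On such a cell $R$ we have $h|\nabla f|\ge2C_0h^\beta$, because $\beta\ge2$. By (3), $|f(R)|$ is positive and at least $ch\,w(t)$ for all $t\in f(R)$. Hence $\int_{f(R)}dt/w(t)\ge ch$.

Since $1/w$ is integrable on $[0,L]$, it follows that $N(f,h)\le C/h$. Now apply (2) with $\kappa=1$. ∎

# 6. Conclusion

For Hölder densities of order $\beta>1$ on $[0,1]^m$, $m\ge2$, a VC model for the individual contour sets guarantees the order $\max\{2/3,\,2\beta/(2\beta+m)\}$ and in general nothing more. Convexity replaces $m$ by $(m+1)/2$. Every semialgebraic model improves on the first of these orders, although the gain can be arbitrarily small. For $\beta\ge2$, the univariate order sought by Hovda (2016) holds up to a logarithm at each $C^2$ density with nondegenerate critical points in a VC model, but it need not hold uniformly over the model.

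The proof of theorem 4.2(a) gives no explicit value for the gain. The exact order of particular models, such as sublevel sets of polynomials of a given degree, is not determined here. It also remains open whether a convex semialgebraic model can have order exactly $\rho((m+1)/2)$ when $\beta>(m+1)/2$.
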